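# ON THE LEAST ASYMPTOTIC VARIANCE OF TRANSFORMED ROBBINS–MONRO PROCEDURES WHEN THE FISHER INFORMATION MAY BE INFINITE

Claude

*Autonomous unpublished manuscript*

**0. Summary.** We minimize the asymptotic variance of a Robbins–Monro procedure over all sequences of transformations of the observations. The slope at the zero and the error density are known. The density is unimodal, and its Fisher information at resolution $t$ varies regularly in $\log(1/t)$ with index $p$. Finite information is a case of $p=0$, and the triangular density has $p=1$.

For $p\le1$ the information bound is attained. For $p>1$, if shifts of the density have bounded ratios, it is not. The infimum of the variance is then an explicit multiple of the bound when a certain integral diverges, as it does for $p<2$. When the integral converges, even the order of the bound cannot be reached.

**1. Introduction.** Let $M$ be an unknown function with a zero at $\theta$ and slope $\alpha>0$ there. At the level $X_n$ one observes $Y_n=M(X_n)+Z_n$, where the $Z_n$ are independent copies of a variable $Z$ with density $f$. Anbar [2] modified the procedure of Robbins and Monro [15] by taking steps $An^{-1}g(Y_n)$. His Theorem 1 says that the score $-f'/f$ gives the least asymptotic variance, $1/(\alpha^2I)$. It requires that the Fisher information $I$ be finite and that the score belong to a class of admissible transformations.

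For unimodal $f$ we drop the second requirement and relax the first. We also enlarge the competition to all *transformed Robbins–Monro (TRM) procedures*
$$X_{n+1}=X_n-g_n(Y_n),\tag{1}$$
where $g_1,g_2,\dots$ are arbitrary nonrandom Borel functions. Write $f_t=f(\cdot-t)$ and
$$H^2(t)=\int(\sqrt{f_t}-\sqrt f)^2,\qquad J(t)=4H^2(t)/t^2.$$
As $t\to0$, $J(t)$ tends to $I\le\infty$. Let $\delta_n$ be the least positive root of $4nH^2(\delta_n)=1$, so that $\delta_n^2=1/(nJ(\delta_n))$. We ask for which $V$ one can have
$$\alpha(X_n-\theta)/\delta_n\to N(0,V)\quad\text{in law}.\tag{2}$$
The information bound is $V=1$, which is Anbar's value when $I<\infty$.

Suppose that $J(t^w)/J(t)\to w^p$ for all $w>0$. For $0\le p\le2$ let $v(p)$ be the least $V\ge1$ such that
$$Vw^p+(V^2-V)^{1/2}w^{p/2}\ge w/2\qquad(0<w\le1).\tag{3}$$
Then $v(p)=1$ for $p\le1$, and $v(2)=(1+\sqrt2)/2$. For $1<p<2$, dividing (3) by $w$ and minimizing shows that $v(p)$ is the root $V>1$ of
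$$V(V-1)^{p-1}=(2-p)^{2-p}(2p-2)^{2p-2}(2p)^{-p}.$$
Theorem 1 identifies $v(p)$ as the infimum of the variances when $\int_0^1dt/H(t)=\infty$. Theorem 2 shows that otherwise the order $\delta_n$ is unattainable, whatever the form of $J$. The negative results, apart from $V\ge1$, assume that $f_t/f$ is bounded for $|t|\le1$.

Abdelhamid [1] found the optimality of the score independently of Anbar, and Polyak and Tsypkin [14] developed it for gradient methods. Fabian [5], [7] obtained efficiency with $f$ unknown. In [6] he used an auxiliary consistent estimate to guide a recursive estimator. Lai and Robbins [13] treated an unknown slope. All these results concern the normalization $n^{1/2}$. Yu, Banerjee and Ritov [18] obtain other rates, which come from irregularity of $M$ rather than of $f$.

For a sample from a location family, normal limits with logarithmically divergent information are classical; see Woodroofe [17] and Ibragimov and Has'minskii [11]. Those estimators use the whole sample, whereas (1) retains only its current value. That a step schedule fixed for all time can entail a loss is known in nonsmooth optimization (Kornowski and Shamir [12]). We know of no earlier solution of the variance problem for (1) with $I=\infty$. Our transformations are built from scores of smoothed densities, a device used by Stone [16] and by Gupta, Lee, Price and Valiant [8].

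**2. Preliminaries and assumptions.** The regression functions are Borel and satisfy the following.

ASSUMPTION (A 1). *$\inf\{(x-\theta)M(x):\varepsilon\le|x-\theta|\le1/\varepsilon\}>0$ for $0<\varepsilon<1$.*

ASSUMPTION (A 2). *$M(\theta)=0$ and $M'(\theta)=\alpha$.*

No growth condition is imposed. Call $V$ *attainable* if one sequence $\{g_n\}$, which may depend on $f$ and $\alpha$, gives (2) for all such $M$, all $\theta$ and all starting points. Replacing $x$ by $\alpha x$, we take $\alpha=1$ in the proofs.

The conditions on $f$ will be invoked as needed.

ASSUMPTION (F 1). *$f$ is unimodal.*

ASSUMPTION (F 2). *For some $p\ge0$, $J(t^w)/J(t)\to w^p$ as $t\downarrow0$, for every $w>0$.*

ASSUMPTION (F 3). *$f>0$, and $B^{-1}\le f_t/f\le B$ for $|t|\le1$ and some constant $B$.*

Norms and inner products are those of $L^2(dy)$, and $c,C$ denote positive constants. We write $E_n$ for expectation given the observations before $Y_n$, and
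$$e_n=X_n-\theta,\qquad a_n=n^{-1/2}\delta_n,\qquad m_g(t)=Eg(Z+t).$$
*Block $j$* is the set $N\le n<2N$ with $N=2^j$, and $\sum_N$ is the sum over it.

The function $H$ is even, continuous and subadditive. Under (F 1) it is nondecreasing on $[0,\infty)$. Indeed, the level sets of $\sqrt f$ are nested intervals, and the overlap of two such intervals does not increase as one is shifted away. Hence
$$H(ut)\le(1+|u|)H(t),\qquad c\le J(x)\le4J(h)\quad(0<h\le x\le1).\tag{4}$$
Assumption (F 2) says that $J(e^{-u})$ is regularly varying in $u$. We use the uniform convergence theorem and Karamata's integration theorem [4] for such functions. In particular $J(t')\sim J(t)$ whenever $\log t'\sim\log t\to-\infty$, and $J(\delta_n)\sim J(n^{-1/2})$.

Put $D_t=2(\sqrt{f_t}-\sqrt f)/t$, so that $\|D_t\|^2=J(t)$. The first lemma says that $D_t$ has nearly orthogonal increments. Its part (c) is the usual Lindeberg condition for likelihood ratios.

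LEMMA 1. *Under* (F 1) *and* (F 2) *there are $\Delta_t\in L^2$ with the following properties, the limits being taken as $t\to0$.*

(a) *$\langle\Delta_h,\Delta_t\rangle=\|\Delta_t\|^2$ for $0<|h|\le|t|$. In particular $\|\Delta_t\|$ is nonincreasing in $|t|$.*

(b) *$\|D_t-\Delta_t\|^2=o(J(t))$. Also $\|D_{ut}-D_t\|^2=o(J(t))$, uniformly for $|u|$ in compact subsets of $(0,\infty)$.*

(c) *For $\varepsilon>0$ and $A=\{|\sqrt{f_t}-\sqrt f|>\varepsilon\sqrt f\}$, we have $\int_AD_t^2=o(J(t))$ and $\int_Af=o(H^2(t))$.*

PROOF. Let $\Delta_t$ be $-2$ times the derivative of the projection of $\sqrt f$ on the frequencies $|\omega|\le1/|t|$. Then (a) is clear. By Plancherel's theorem, $H^2(t)=\int|e^{it\omega}-1|^2d\nu$, where $\nu$ is the spectral measure of $\sqrt f$. Since $J(2t)\sim J(t)$,
$$\int|e^{it\omega}-1|^4d\nu=4H^2(t)-H^2(2t)=o(H^2(t)).$$
Averaging over $(0,|t|)$ gives $\int\min(|t\omega|^4,1)\,d\nu=o(H^2(t))$. This integral bounds a constant multiple of $t^2\|D_t-\Delta_t\|^2$, which proves the first part of (b). The second part follows from the first, (a), and $J(ut)\sim J(t)$.

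For (c) let $u=2/\varepsilon$. The inequalities $\sqrt f\pm utD_{\pm ut}/2\ge0$ imply that $|D_t|\le2\max_\pm|D_{\pm ut}-D_t|$ on $A$. Now use (b), and note that $f\le t^2D_t^2/(4\varepsilon^2)$ on $A$. ∎

Let $U$ be independent of $Z$, with the standard logistic density $K$. For $0<h\le1$ let $q$ be the density of $Z+hU$, and put
$$s=-q'/q,\qquad I_h=\int s^2q,\qquad\varphi_h(y)=Es(y+hU),\qquad m_h=m_{\varphi_h}.$$

LEMMA 2. *Assume* (F 1) *and* (F 2).

(a) *$|\varphi_h|\le1/h$, $m_h(0)=0$, and $tm_h(t)\ge0$ for all $t$.*

(b) *$\|\varphi_h\sqrt f\|^2\le I_h\le CJ(h)$, and $|m_h(t)-tI_h|\le CJ(h)t^2/h$ for $|t|\le h$.*

(c) *As $h\to0$, $I_h\sim J(h)$ and $\|\varphi_h\sqrt f-\Delta_h\|^2=o(J(h))$.*

(d) *As $x\to0$, uniformly for $h\le x$ and $0<|t|\le x$,*
$$m_h(t)/t\ge J(x)-o\big(\sqrt{J(h)J(x)}\big).$$

PROOF. (a) For $i=1,2$ we have $q^{(i)}=h^{-i}E[k_i(U)f_{hU}]$, where $k_i=K^{(i)}/K$ satisfies $|k_i|\le1$ and $Ek_i(U)=0$. Thus $|s|\le1/h$. Also $m_h(t)=\int sq_t$, which vanishes at $t=0$.

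Convolution with a log-concave density preserves unimodality [10], and $q$ is analytic. So $q$ takes each value $l\in(0,\max q)$ at exactly two points $y_-<y_+$. Put $r_\pm=(q(y_\pm-t)/l)^{1/2}$. The substitution $l=q(y)$ gives
$$m_h(t)=\int(r_+^2-r_-^2)\,dl,\qquad\int s\sqrt{qq_t}=\int(r_+-r_-)\,dl.\tag{5}$$
For $t>0$ we have $r_-\le\min(1,r_+)$. Indeed, either $y_+-t\in[y_-,y_+]$, or both $y_\pm-t$ lie where $q$ increases. Negative $t$ is treated by reflection, here and in (d).

(b) If $U'$ is an independent copy of $U$, then $h^iq^{(i)}=E[k_i(U)(f_{hU}-f_{hU'})]$. By the Cauchy–Schwarz inequality and (4),
$$h^{2i}\int(q^{(i)})^2/q\le4EH^2(h(U-U'))\le CH^2(h).$$
The case $i=1$ and Jensen's inequality give the first assertion. For $|t|\le h$ we have $q_t\le eq$, so the case $i=2$ gives $|m_h''(t)|\le CJ(h)/h$. Finally $m_h'(0)=I_h$.

(c) Put $d=hD_h/2$. By Lemma 1(b), (4) and dominated convergence,
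$$E\|\sqrt{f_{hU}}-\sqrt f-Ud\|^2=o(H^2(h)).$$
Since $q=Ef_{hU}$, it follows that $\sqrt q$ is within $o(H(h))$ in norm of $(f+d^2EU^2)^{1/2}$. The latter differs from $\sqrt f$ by at most $C|d|\min(1,|d|/\sqrt f)$. Lemma 1(c) therefore gives $\|\sqrt q-\sqrt f\|=o(H(h))$. Define $D_t^q$ from $q$ as $D_t$ is defined from $f$. For each fixed $\eta>0$ we obtain
$$\|D_t^q-D_t\|^2=o(J(t))\quad\text{uniformly for }|t|\ge\eta h.\tag{6}$$
As $D_h^q$ is an average of translates of $s\sqrt q$, this shows that $I_h\ge(1-o(1))J(h)$.

Both $t\langle s\sqrt q,D_t^q\rangle$ and $t\langle\varphi_h\sqrt f,D_t\rangle$ differ from $m_h(t)$ by at most $H^2(t)/h$. Take $t=\eta h$, apply (b), (6) and Lemma 1(b), and then let $\eta\to0$. For $\chi=s\sqrt q$ and for $\chi=\varphi_h\sqrt f$ we find $\langle\chi,D_h\rangle=I_h+o(J(h))$. Hence
$$\|\chi-D_h\|^2\le J(h)-I_h+o(J(h))\le o(J(h)),\tag{7}$$
which proves (c).

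(d) Let $t\ge\eta h$ and $0<\varepsilon<1$. Since $0\le r_-\le\min(1,r_+)$,
$$r_+^2-r_-^2\ge2(1-\varepsilon)(r_+-r_-)-1\{r_-<1-\varepsilon\}.$$
The integral of the indicator is at most $\int_A|s|q\le(I_h\int_Aq)^{1/2}$, where $A=\{\sqrt{q_t}<(1-\varepsilon)\sqrt q\}$. By (6), the proof of Lemma 1(c) applies to $q$ and gives $\int_Aq=o(H^2(t))$. Thus (5) yields
$$m_h(t)/t\ge(1-\varepsilon)\langle s\sqrt q,D_t^q\rangle-o\big(\sqrt{J(h)J(t)}\big).$$
Evaluate the inner product by (6), (7) and Lemma 1. For $0<t<\eta h$ use (b) and (c) instead. Since $\varepsilon$ and $\eta$ are arbitrary, we obtain, with $z=\max(t,h)$ and in view of (a),
$$m_h(t)/t\ge\big(J(z)-o(1)\sqrt{J(h)J(z)}\big)^+.$$
The right side is nondecreasing in $J(z)$, and $J(z)\ge(1-o(1))J(x)$ by Lemma 1. ∎

The last lemma will show that rare large steps cannot help a procedure. Put $\Phi(x)=1-((1-|x|)^+)^2$. This function is 2-Lipschitz, $\min(|x|,1)\le\Phi(x)\le1$, and $\Phi(x)+x^2$ is convex.

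LEMMA 3. *Let $\xi_n$ be an adapted sequence tending to zero in probability, with $\xi_{n+1}=\xi_n^*+b_n$. Suppose there are constants $A\ge1$ and $\ell_n\ge0$, summable constants $\varepsilon_n\ge0$, and events $G_n$ determined at time $n$, such that for large $n$:*

(i) *$E_n\Phi(\xi_n^*)\ge\Phi(\xi_n)-\varepsilon_n$;*

(ii) *$\ell_n/A\le E_n\min(|b_n|,1)\le A\ell_n$;*

(iii) *$P(G_n^c)\le1/(6A^2)$, and $E_n[|\xi_n^*|1\{b_n\ne0\}]\le\varepsilon_n$ on $G_n$.*

*Then $P(|\xi_m|\ge1)=0$ for every large $m$.*

PROOF. The difference $\Phi(\xi_{n+1})-\Phi(\xi_n^*)$ is at least $-2\min(|b_n|,1)$. It is also at least $\min(|b_n|,1)-4|\xi_n^*|1\{b_n\ne0\}$. Using the first bound off $G_n$ and the second on $G_n$,
$$E\Phi(\xi_{n+1})-E\Phi(\xi_n)\ge\ell_n/(2A)-5\varepsilon_n.$$
Hence $\sum\ell_n<\infty$. The first bound alone now gives, for large $m$ and all $n\ge m$,
$$E[\Phi(\xi_n);|\xi_m|\ge1]\ge\tfrac12P(|\xi_m|\ge1).$$
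The left side tends to zero as $n\to\infty$. ∎

**3. The minimization problem.** We begin with the lower bounds. They use only the starting point $X_1=0$ and the functions
$$M_\theta(x)=\max(-1,\min(1,x-\theta)).\tag{8}$$
The first bound is standard; compare Bahadur [3].

PROPOSITION 1. *Under* (F 1), *an attainable $V$ is at least 1.*

PROOF. The Lévy distance between the two sides of (2) tends to zero for each $\theta$, and so does its integral over $[0,2]$. Hence there are $\theta_n$ such that (2) holds along both $\theta_n$ and $\theta_n+\delta_n$. The Hellinger affinity of the two laws of $(Y_1,\dots,Y_n)$ is at least $(1-H^2(\delta_n)/2)^n$, which tends to $e^{-1/8}$. Affinity does not decrease on passing to a statistic or to weak limits. The affinity of $N(0,V)$ and $N(1,V)$ is $e^{-1/(8V)}$, so $V\ge1$. ∎

To go further we need an inequality for one step. Assume (F 1) and (F 3), and let $\theta=0$. Given $\rho>0$, write
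$$g_n=c_n+\bar g_n+\tilde g_n.$$
Here $c_n+\bar g_n$ is $g_n$ clipped to within distance $\rho$ of a median of $g_n(Z)$, and the constant $c_n$ makes $E\bar g_n(Z)=0$. Put $\sigma_n^2=E\bar g_n^2(Z)$ and $\bar m_n=m_{\bar g_n}$. A mean and a median differ by at most one standard deviation. This fact, the Cauchy–Schwarz inequality and (F 3) give
$$P(\tilde g_n(Z)\ne0)\le2\sigma_n^2/\rho^2,\qquad|\bar m_n(t)-\bar m_n(t')|\le C\sigma_nH(t-t')\quad(|t|,|t'|\le1).\tag{9}$$

Let $(e_n',Y_n')$ be an independent copy of the process. For $0<\varepsilon\le\frac12$ put
$$W_n=e_n-e_n',\qquad\zeta_n=\bar g_n(Y_n)-\bar g_n(Y_n'),\qquad G_n=\{|e_n|,|e_n'|\le\varepsilon\rho\}.$$
Fix an even $C^2$ function $\Psi_0$ which is nondecreasing on $[0,\infty)$, equals $x^2$ on $[-3,3]$, and is constant for $|x|\ge4$. Let $\Psi(x)=\rho^2\Psi_0(x/\rho)$.

The point $W_n-\zeta_n$ lies between $W_n$ and $W_{n+1}$. Therefore
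$$\Psi(W_{n+1})\ge\Psi(W_n-\zeta_n)-\Psi(W_n)1\{W_{n+1}\ne W_n-\zeta_n\}.$$
On $G_n$ the first term on the right is $(W_n-\zeta_n)^2$. Off $G_n$ we expand it by Taylor's formula. Using (9) and (F 3), we obtain
$$\begin{aligned}E\Psi(W_{n+1})-E\Psi(W_n)\ge{}&E[\zeta_n^2-2W_n\zeta_n;G_n]\\&-C(\varepsilon^2+P(G_n^c))\sigma_n^2-CP(G_n^c)\rho H(\rho)\sigma_n,\end{aligned}\tag{10}$$
where $C$ depends only on $B$.

PROPOSITION 2. *Under* (F 1)–(F 3), *an attainable $V$ satisfies* (3).

PROOF. We have $V\ge1$, so we may suppose $p>1$. Put $S=(V^2-V)^{1/2}$.

*Step 1. The variance restricts the transformations.* We have $(f_t-f)/\sqrt f=tD_t(1+\sqrt{f_t/f})/2$. So Lemma 1 and (F 3) give, as $t\to0$ and uniformly in $n$ and $\rho$,
$$\bar m_n(t)=t\langle\bar g_n\sqrt f,\Delta_t\rangle+o(\sigma_nH(t)).\tag{11}$$
In the block starting at $N$ take $\rho=L\delta_N$ and $\varepsilon=L^{-1/2}$. For fixed $L$, uniformly in $|t|\le\rho$,
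$$\begin{aligned}\bar m_n(t)&=t\langle\bar g_n\sqrt f,\Delta_{\delta_N}\rangle+o(\sigma_nN^{-1/2}),\\ \operatorname{Var}\bar g_n(Z+t)&\ge(1-o(1))\sigma_n^2-o(a_N^2).\end{aligned}\tag{12}$$
The first line follows from (11) and Lemma 1(b) when $|t|\ge\eta\delta_N$. For smaller $t$, both $\bar m_n(t)$ and the linear term are $O(\eta\sigma_nN^{-1/2})$, and $\eta$ is arbitrary. The second line follows by discarding the set in Lemma 1(c), on which the squared deviation is at most $4\rho^2$.

Now let $L=L_N\le\log N$ tend to infinity so slowly that (12) remains true and that, by (2),
$$L^2P(G_n^c)\to0,\qquad E\Psi(W_n)\sim E[W_n^2;G_n]\sim2V\delta_n^2$$
uniformly for $N\le n\le2N$. Define
$$R_n=\big\|a_n^{-1}\bar g_n\sqrt f-V\Delta_{\delta_N}/\|\Delta_{\delta_N}\|\big\|.$$
Since $\delta_n^2\|\Delta_{\delta_N}\|\sim a_n$, substituting (12) in (10) and completing the square gives
$$E\Psi(W_{n+1})-E\Psi(W_n)\ge2a_n^2\{R_n^2-V^2-o(1+R_n^2)\}.$$
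Multiply by $nJ(\delta_N)/2$ and sum over the block. Summation by parts shows that the left side tends to $-V\log2$. Hence
$$\sum\nolimits_NR_n^2/n\le S^2\log2+o(1).\tag{13}$$
In particular $\sum_N\sigma_n^2=O(\delta_N^2)$. By (4) and (9) there are constants $\pi_n$ with $\sum_N\pi_n=O(1)$ and
$$|\bar m_n(t)-\bar m_n(t')|\le\pi_n(\delta_N+|t-t'|)\qquad(|t|,|t'|\le1).\tag{14}$$

*Step 2. The constants $c_n$ are negligible.* Consider the event on which $|e_N|\le C_0\delta_N$, all $\tilde g_n(Y_n)$ in the block vanish, and all partial sums of $\bar g_n(Y_n)-E_n\bar g_n(Y_n)$ in the block are at most $C_0\delta_N$ in modulus. By (9) and Doob's inequality, it has probability above $3/4$ for large $C_0$ and $N$.

By (14) and Gronwall's inequality, any two paths in this event differ by $O(\delta_N)$ throughout the block. By (2), for each $n$ in the block some path in the event has $|e_n|\le C_0\delta_N$. So every path in it is $O(\delta_N)$ throughout. By (1) and (14), the partial sums of $c_n$ in the block are then $O(\delta_N)$. Consequently $z_n=\sum_{i\ge n}c_i$ exists and is $O(\delta_n)$.

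*Step 3. A barrier.* Suppose that (3) fails at $w$. Choose $w<w_1<w_2<1$ with $Vw_2^p+Sw_2^{p/2}<w/2$. For $n^{-w_1/2}\le|t|\le n^{-w/4}$, Lemma 1 gives
$$|\langle\bar g_n\sqrt f,\Delta_t\rangle|\le a_n\Big(V\frac{\|\Delta_t\|^2}{\|\Delta_{\delta_N}\|}+R_n\|\Delta_t\|\Big),\qquad\|\Delta_t\|^2\le(w_1^p+o(1))J(\delta_n).$$
By (11), for large $n$ and these $t$,
$$|\bar m_n(t)|\le\kappa_n|t|,\qquad\kappa_n=(Vw_2^p+R_nw_2^{p/2})/n.\tag{15}$$
By (13) and the Cauchy–Schwarz inequality, $\sum_N\kappa_n<\frac w2\log2$ for large $N$. Add a constant to the $\kappa_n$ of each block so that equality holds. By (13), $\sum\kappa_n^2<\infty$. Hence the recursion $\tau_{n+1}=(1-\kappa_n)\tau_n$, started at a large index from the value 1, gives $\tau_n\asymp n^{-w/2}$.

We apply Lemma 3 to
$$\xi_n=\frac{e_n-z_n}{\tau_n},\qquad\xi_n^*=\frac{e_n-z_n-\bar g_n(Y_n)}{\tau_{n+1}},\qquad b_n=-\frac{\tilde g_n(Y_n)}{\tau_{n+1}}.$$
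Since $w<1$, $\xi_n\to0$ in probability. Convexity of $\Phi(x)+x^2$ gives
$$E_n\Phi(\xi_n^*)\ge\Phi(E_n\xi_n^*)-B\sigma_n^2/\tau_{n+1}^2.$$
For large $n$ there are three cases.

- If $|e_n|>n^{-w/4}$, then $|E_n\xi_n^*|\ge1$.
- If $n^{-w_1/2}\le|e_n|\le n^{-w/4}$, then (15) gives $|E_n\xi_n^*|\ge|\xi_n|-\kappa_n|z_n|/\tau_{n+1}$.
- If $|e_n|<n^{-w_1/2}$, then (14) gives $|E_n\xi_n^*|\ge|\xi_n|-2\pi_nn^{-w_1/2}/\tau_{n+1}$.

The sum of each error term over a block is bounded by a negative power of $N$. This proves (i). Condition (ii) holds with $A=B$. For (iii) use the event $|e_n|\le\rho$. On it $|\xi_n^*|\le C\rho/\tau_n$, so by (9) the expectation in (iii) is at most $C\sigma_n^2/(\rho\tau_n)$, which is summable.

Lemma 3 shows that $|X_m|\le\frac12$ almost surely for every large $m$. Since $f>0$, the laws of $X_m$ under $\theta=0$ and $\theta=1$ are equivalent. The same bound therefore holds under $\theta=1$, contrary to (2). ∎

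The proof suggests a construction. By (13), a procedure with variance $V$ has room, beyond its main component, for a component of size $S$ in any direction. We shall point that component at successively smaller scales.

THEOREM 1. *Assume* (F 1), (F 2) *and*
$$\int_0^1dt/H(t)=\infty.\tag{16}$$
*(Condition* (16) *is automatic for $p<2$ and impossible for $p>2$.)*

(a) *If $p\le1$, then $V=1$ is attainable, and no smaller value is.*

(b) *If $1<p\le2$, then every $V>v(p)$ is attainable. If* (F 3) *also holds, no $V<v(p)$ is attainable.*

*The attaining procedures can be chosen to have bounded transformations and to converge almost surely.*

PROOF. The negative assertions are Propositions 1 and 2. Put $V=1$ and $V_k=1+1/k$ in case (a), and $V_k=V>v(p)$ in case (b). Let $S_k=(V_k^2-V_k)^{1/2}>0$. In either case there is $\lambda\in(0,1)$ such that, for all $k$,
$$2\lambda^3(V_kw^p+S_kw^{p/2})\ge w\qquad(0<w\le1).\tag{17}$$

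Put $h_j=j^42^{-j/2}$, so that $J(h_j)\sim J(\delta_n)$ in block $j$. Condition (16) says that
$$T(u)=\int_0^uJ(e^{-z})^{-1/2}dz$$
is unbounded. Hence $\sum J(h_j)^{-1/2}=\infty$ and $\sum a_n=\infty$. Choose positive $\beta_n=o(a_n)$ with $\sum\beta_n=\infty$, and let $\psi(y)=\tanh y-E\tanh Z$.

In the first few blocks let $g_n=0$. In each later block $j$ use
$$g_n=\frac1n\left\{V_k\frac{\varphi_{h_j}}{J(h_j)}+S_k\frac{\varphi_{x_j}}{\sqrt{J(h_j)J(x_j)}}\right\}+\beta_n\psi.\tag{18}$$
The nonrandom numbers $k=k(j)$ and $x_j\in[h_j,1]$ will be chosen in Step 2.

*Step 1. Bounds valid for any such choice.* Lemma 2, (4) and the inequality
$$\|g\sqrt{f_t}-g\sqrt f\|\le H(t)\sup|g|\tag{19}$$
give, for $x\ge h_j$ and $|t|\le x$,
$$\sup|g_n|\le Ca_n/H(h_j)\le C\delta_nj^{-4},\qquad\|g_n\sqrt{f_t}\|\le Ca_nx/h_j.\tag{20}$$
Write (1) as
$$e_{n+1}=(1-\gamma_n)e_n-\eta_n,\qquad\gamma_n=m_{g_n}(M(X_n))/e_n,\qquad E_n\eta_n=0,$$
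with $\gamma_n=1$ if $e_n=0$. By Lemma 2(a), $\gamma_n\ge0$. For large $n$ also $\gamma_n\le1$. This is clear if $|e_n|\ge\sup|g_n|$, and for smaller nonzero $e_n$ we have $\gamma_n=O(1/n)$ by (A 2) and Lemma 2(b). Summation by parts therefore gives, for large $m\le n$,
$$|e_n|\le|e_m|\exp\Big(-\sum_{i=m}^{n-1}\gamma_i\Big)+2\max_{m\le l<n}\Big|\sum_{i=m}^l\eta_i\Big|.\tag{21}$$

By (20) and Doob's inequality, the partial sums of $\eta_n$ in block $j$ exceed $j^{-3}$ in modulus with probability $O(j^{-2})$. Almost surely, then, the last term of (21) is $O((\log m)^{-2})$, and the path is bounded. By (A 1) and (A 2), the term $\beta_n\psi$ then ensures $\gamma_n\ge c\beta_n$, with $c>0$ depending on the path.

Choose $m(n)\to\infty$ so that $\Sigma_n=\sum_{m(n)\le i<n}\beta_i\to\infty$. Almost surely, for all large $n$,
$$|e_n|\le d_n:=1/\Sigma_n+1/\log m(n).\tag{22}$$
The null sequence $d_n$ depends neither on $M$ nor on the choices still to be made.

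*Step 2. Sweeps.* Put
$$y_j=(J(x_j)/J(h_j))^{1/2},\qquad A_j=V_ky_j^2+S_ky_j.$$
The $k$th *sweep* uses $V_k$ and $S_k$. It starts in some block $j$ with $x_j=4d_{2^j}>h_j$, continues by
$$x_{j+1}=\max(2^{-\lambda^2A_j}x_j,\ h_{j+1}),$$
and ends when $x_j=h_j$. Until the next sweep we keep $x_j=h_j$ and leave $k$ unchanged. Before the first sweep we take $x_j=h_j$ and $k=1$.

We start the $k$th sweep so late that throughout it $x_j\le1/k$, $S_k\ge1/j$, and
$$m_{g_n}(t)/t\ge\lambda^{1/2}A_j/n\qquad(0<|t|\le x_j).\tag{23}$$
This is possible because $S_k>0$ and, by Lemma 2(d), the left side is at least $(A_j-o(y_j))/n$ as $x_j\to0$.

Each sweep ends. Suppose that one does not, and put $u_j=-\log x_j$ and $u_j^*=-\log h_j$. Then $u_j<u_j^*$ and $u_{j+1}-u_j=\lambda^2A_j\log2$. These increments are bounded, and they are not summable because $y_j\ge cJ(h_j)^{-1/2}$. The increments of $u_j^*$ tend to $\frac12\log2$. Since $A_j\ge S_ky_j$,
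$$T(u_{j+1})-T(u_j)\ge(2\lambda^2S_k-o(1))\,(T(u_{j+1}^*)-T(u_j^*)).$$
Thus $\liminf T(u_j)/T(u_j^*)\ge2\lambda^2S_k$.

If $p=2$, letting $w\to0$ in (17) shows that $2\lambda^2S_k>1$, which contradicts $u_j<u_j^*$. If $p<2$, then $T$ is regularly varying with positive index, so $w_j=u_j/u_j^*$ stays away from zero. Hence $y_j^2\sim w_j^p$, and (17) gives
$$u_{j+1}-u_j\ge(1-o(1))u_j/(\lambda j).$$
Then $u_j/j\to\infty$, again a contradiction.

It follows that $k(j)\to\infty$ and $x_j\to0$.

*Step 3. Localization.* For $x=h_j$ and for $x=x_j$, stop the partial sums of $\eta_n$ in block $j$ when $|e_n|$ first exceeds $x/2$. For large $j$, before that time,
$$\lambda^{1/2}|e_n|\le|M(X_n)|\le2|e_n|\le x.$$
By (20), Doob's inequality and the Borel–Cantelli lemma, almost surely the stopped sums are at most $xj^{-3}$ in modulus for all large $j$.

If $|e_N|\le x/4$, then (21) shows that no stopping occurs. If moreover $\gamma_n\ge A/n$ in the block, it shows that
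$$|e_{2N}|\le(2^{-A}+8j^{-3})x/4.\tag{24}$$
During a sweep we may take $x=x_j$ and $A=\lambda A_j$, by (23). Since $J(h_j)\le j^3$ eventually, we have $cj^{-5/2}\le A_j\le C$. Thus, for large $j$, $|e_N|\le x_j/4$ implies $|e_{2N}|\le x_{j+1}/4$. By (22), every sufficiently late sweep therefore ends with $|e_N|\le h_j/4$.

With $x=h_j$, Lemma 2(d) applied to the first term of (18) allows $A=3/4$ in every late block. As $h_{j+1}\ge2^{-1/2}h_j$, (24) shows that the bound $|e_N|\le h_j/4$ persists. Hence almost surely, for all large $n$,
$$|e_n|\le h_j/2,\qquad\gamma_n\ge3/(4n),\qquad E_n\eta_n^2\le Ca_n^2.\tag{25}$$

Let $\Omega_n$ be the event that (25) holds from a fixed large index $n_0$ up to $n$. Then
$$E[e_{n+1}^2;\Omega_{n+1}]\le(1-3/(4n))^2E[e_n^2;\Omega_n]+C\delta_n^2/n.$$
Since $\delta_n^2$ varies regularly with index $-1$, this gives $E[e_n^2;\Omega_n]=O(\delta_n^2)$. As $n_0$ is arbitrary, $e_n=O_P(\delta_n)$. By (21) and Doob's inequality, $\max_{n/L\le i\le n}|e_i|=O_P(\delta_n)$ for each fixed $L$.

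*Step 4. The limit law.* For $i$ in block $j$ put $\Gamma_i=V_k+S_ky_j$. This sequence is bounded and is at least 1. By Lemmas 1 and 2, (19) and (20), uniformly for $e_i=O(\delta_i)$,
$$E_ig_i(Y_i)=(\Gamma_i+o(1))e_i/i,$$
$$E_i\eta_i^2=a_i^2\{V_k^2+2V_kS_ky_j+S_k^2+o(1)\}=a_i^2\{V(2\Gamma_i-1)+o(1)\}.$$
The last equality uses $S_k^2=V_k^2-V_k$.

Fix $L>1$, and put $m=\lceil n/L\rceil$ and $\Pi_i=\prod_{i\le l<n}(1-\Gamma_l/l)$. Then
$$e_n=\Pi_me_m-\sum_{i=m}^{n-1}\Pi_{i+1}\eta_i+o_P(\delta_n),\qquad\Pi_m\le m/n.$$
The conditional variances telescope, because $a_i^2\sim1/(i^2J(\delta_n))$ and
$$\frac{\Pi_{i+1}^2}{i+1}-\frac{\Pi_i^2}{i}=\Pi_{i+1}^2\frac{2\Gamma_i-1+o(1)}{i^2}.$$
Their sum is $V\delta_n^2(1-n\Pi_m^2/m+o_P(1))$, and $n\Pi_m^2/m\le m/n$. By (20), the terms $\Pi_{i+1}\eta_i$ are bounded by nonrandom numbers of order $o(\delta_n)$. The martingale central limit theorem [9, Corollary 3.1] therefore applies. Finally, $|\Pi_me_m|/\delta_n\le(L^{-1/2}+o(1))|e_m|/\delta_m$. Letting $n\to\infty$ and then $L\to\infty$ proves (2). Almost sure convergence is (22). ∎

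REMARKS. (a) The uniqueness assertion of [2] has a counterpart. Under (F 1)–(F 3), if $V=1$, then (13) gives $\sum_NR_n^2/n\to0$. Thus every efficient sequence, after clipping, centering and normalization, agrees in mean square over blocks with the normalized smoothed score.

(b) We do not decide whether $v(p)$ itself is attainable when $p>1$. The functions (8) are bounded, and Proposition 2 makes no claim about procedures required to work only for regression functions of linear growth.

EXAMPLES. In (ii) and (iii), $J(t)$ is asymptotic to the integral of $f'^2/f$ over the points at distance more than $t$ from the singularities. Indeed, the points within distance $Lt$ contribute a term of smaller order. At the other points near a singularity, the difference quotient of $\sqrt f$ is its derivative times $1+O(1/L)$.

(i) *Finite information.* Here $p=0$. Anbar's variance $1/(\alpha^2I)$ is attained for every unimodal density, with no further condition on the score and no symmetry or moment condition.

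(ii) *Triangular and gamma distributions.* For $f(y)=(1-|y|)^+$ we have $J(t)\sim2\log(1/t)$, so $p=1$. The procedure (18) gives
$$(n\log n)^{1/2}(X_n-\theta)\to N(0,\alpha^{-2}).$$
For $f(y)=ye^{-y}$, $y>0$, the limit is $N(0,2\alpha^{-2})$. Both variances are the least possible.

(iii) *Cusps.* For $p>0$ let $u(y)=y^{1/2}(\log(1/y))^{(p-1)/2}$. For small $y_0>0$ let $f(y)$ be proportional to $\exp\{-|y|-u(\min(|y|,y_0))\}$. Then (F 1)–(F 3) hold, with
$$J(t)\sim\frac{f(0)}{2p}(\log(1/t))^p,$$
and (16) holds exactly when $p\le2$. The infimum of the attainable $V$ is 1 for $p\le1$, about $1.018$ for $p=3/2$, and $(1+\sqrt2)/2$ for $p=2$.

**4. An impossibility result.** Under (F 3), condition (16) is needed even for the order $\delta_n$. This does not depend on (F 2).

THEOREM 2. *Assume* (F 1), (F 3) *and $\int_0^1dt/H(t)<\infty$. Then no TRM procedure satisfies $X_n-\theta=O_P(\delta_n)$ for all the functions* (8).

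PROOF. Suppose that one does, and let $\theta=0$. In (10) take $\rho=L\delta_N$ on each block. Fix $\varepsilon$ small and then $L$ large, so that $P(G_n^c)$ is as small as we need. Since $E_n\zeta_n^2\ge2\sigma_n^2/B^2$, (9) and (10) give
$$E\Psi(W_{n+1})-E\Psi(W_n)\ge c\sigma_n^2-C\rho^2H^2(\rho).$$
Summing over the block gives $\sum_N\sigma_n^2\le C\delta_N^2$. Consequently
$$\sum_n\sigma_n\le C\sum_j2^{j/2}\delta_{2^j}=C\int_0^{\delta_1}\sum_j2^{j/2}1\{t\le\delta_{2^j}\}\,dt\le C\int_0^{\delta_1}\frac{dt}{H(t)}<\infty.$$
Apply Lemma 3 with $\xi_n=2W_n$, $\xi_n^*=2(W_n-\zeta_n)$, $A=B^2$ and $\varepsilon_n=C\sigma_n$. Condition (i) holds because $\Phi$ is Lipschitz, and (ii) follows from (F 3). Condition (iii) holds because $|\xi_n^*|\le6\rho$ on $G_n$, while $P(\tilde g_n(Z)\ne0)\le\sqrt2\,\sigma_n/\rho$ by (9).

Hence the two copies are almost surely within $\frac12$ of each other at every large time. By equivalence of laws, this remains true when one is run with $\theta=0$ and the other with $\theta=1$. That contradicts consistency. ∎
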